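# Exact Counts on Public Random Samples: From Breaching One Individual to Reconstructing a Cell

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A contingency table groups individuals into cells by their public attributes and reports how many members of each cell have some private Boolean attribute. Users of such tables often insist on exact numbers. Nabar and Mishra [23] showed how to release exact cell values with a rigorous guarantee for individuals. Their method requires that the data come from a distribution $D$ known to both the agency and the attacker, and that the agency can sample from the attacker's posterior. They closed by asking whether mechanisms that add no noise admit a definition in the style of indistinguishability, with neither requirement.

Differential privacy [8] cannot be that definition, because an attacker who knows everybody else reads the last value off any exact count. A much weaker demand is that the release should not allow the database to be *reconstructed* [6]. In general this is compatible with the complete exposure of any one person.

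We show that for exact counts on public random samples, resistance to reconstruction implies privacy for each individual. In this model the cells are fixed in advance, and each is tabulated on its own random sample of its members, at a fixed rate such as $1/2$ or $0.99$. The samples are published along with the exact counts, so the agency has no secret coins. Uniformly random sum queries are a special case.

For random sum queries our main result is the following. Suppose that some procedure sees $m$ exact answers and distinguishes the two possible values of one individual with advantage $\epsilon$. Then a polynomial-time algorithm that calls the procedure as a black box recovers, with probability $2/3$, the values of *all $n$ other individuals* from

$$O\Big(\Big(\frac m{\epsilon^2}+\log\log n\Big)\log\Big(2+\frac{\epsilon^2n}{m}\Big)\Big)$$

further random queries. This holds for each database separately, whatever side information the procedure contains. Because the reduction is efficient, it gives guarantees against efficient attackers even when their view determines the data. Our contributions are:

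- In Section 4, we give a privacy definition for exact counts that mentions no distribution. It implies computational $(\epsilon,\delta)$-indistinguishability whenever the cells are sufficiently hard to guess.
- In Sections 5.1 and 5.2, we prove the reduction above, for arbitrary overlapping cells.
- In Section 5.3, we extend it to attacks that succeed only rarely. This shows that sampled tables satisfy the new definition.
- In Section 6, we consider uniform data and polynomial-size attackers. We show that $o(n)$ exact random answers hide each individual *if and only if* $o(n)$ such answers are hard to invert. This includes the range $n/\log n\ll m\ll n$, where the answers determine the entire database. We also show that our query bound is optimal up to logarithmic factors.

## 2 Related Work

Simulatable auditing [18] and its application to cell suppression [23] measure privacy against a specified prior. Noiseless privacy [3], distributional differential privacy [2], Pufferfish [19] and the partial-knowledge definitions of [5] allow classes of priors. Their guarantees for exact statistics rest on uncertainty that remains for an unbounded attacker, usually through independence assumptions. We use computational indistinguishability as in [22], and the data need have no entropy at all given the attacker's view.

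Dinur and Nissim [6] reconstruct a database from many accurate answers. Balle et al. [1] relate differential privacy to the reconstruction of one record by an attacker who knows all the others. Closest to our decoder is the work of Haitner et al. [14]. From a weak estimator of integer inner products with a database, they recover a typical bit *given all the other bits*. We start from a distinguisher and a small number of true counts, and recover every bit.

Our result is an integer analogue of the Goldreich–Levin theorem [13]. Extensions of that theorem to larger fields [7] and to knapsack functions [17, 20] use coefficients that are uniform in a finite group. Counting queries lack this structure, since the sum of two $0/1$ queries is not a $0/1$ query. Their answers are also not pseudorandom, so every attacker has some advantage and the reduction must be quantitatively sharp.

Recovering a Boolean vector from random counts is known as coin weighing, or the pooled data problem. Erdős and Rényi [10] showed that $O(n/\log n)$ random counts determine the vector. For uniform data and uniformly random queries, the efficient methods we know of need $\Omega(n)$ counts; see [9]. Niles-Weed and Zadik [24] prove information-theoretic all-or-nothing laws for noiseless channels. Theorem 4 below is a computational law of this kind, and we know of no earlier one for coin weighing.

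Several ingredients are borrowed. We use Hoeffding's decomposition [15] and the entropy proof of the level-one inequality [16]. Normalizing a distinguisher's advantage by its variance is in the spirit of [21]. Finding relevant coordinates by perturbing an input is familiar from learning theory [4].

## 3 Fixed Cells and Unbounded Attackers

Two observations explain our model.

**Fixed cells fall to very little knowledge.** Suppose that a cell of $n+1$ people is tabulated exactly. An attacker who knows the total of the other $n$ learns the last person's value. This takes about $\log_2 n$ bits of side information, and leaves the attacker nowhere near reconstructing the cell. So no theorem of the kind we seek holds for fixed cells. With a fresh sample the attack fails, even though the sample is public, because the side information was fixed before the sample was drawn.

**Posteriors can overstate what an attacker knows.** Suppose that the attacker holds the image of the data under an injective one-way function. The posterior is then a point mass, and an unbounded attacker knows everything. The same happens, with no side information, once $Cn/\log n$ random counts have been released. An analysis of posteriors cannot say whether an efficient attacker learns anything about anybody in these situations.

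## 4 Framework

### 4.1 Sampled Tables

Fix an individual, the *target*, with private value $b\in\{0,1\}$. The other individuals have values $x\in\{0,1\}^n$, where $n\ge3$. The target belongs to $m$ cells, which may come from any number of tables of any dimension. Let $C_1,\dots,C_m\subseteq[n]$ be the sets of their other members.

Fix a rational sampling rate $q\in(0,1)$ and let $\sigma=\min(q,1-q)$. All implicit constants may depend on $q$. A *sample* of $C$ is a vector $a\in\{0,1\}^C$ with independent Bernoulli$(q)$ entries. A *sample count* of $C$ is a pair $(a,a\cdot x)$. The release is

$$M(x,b)=\big(a_t,\;v_t,\;a_t\cdot x+bv_t\big)_{t=1}^m .$$

Here $a_t$ is a sample of $C_t$, the Bernoulli$(q)$ bit $v_t$ says whether the target was sampled, and all of these are independent. We call the $t$th triple the *row* in *slot* $t$. *Random sum queries* are the case $q=1/2$ and $C_1=\dots=C_m=[n]$.

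### 4.2 Privacy Definition

A *test* $\varphi$ is a randomized procedure that takes a release and outputs 0 or 1. It outputs 0 on counts that are out of range. It may contain arbitrary side information about $x$, including the counts of cells that do not contain the target, but it is chosen independently of the $a_t$ and $v_t$.

Let $P_b=\Pr[\varphi(M(x,b))=1]$. The *advantage* of $\varphi$ at $x$ is $|P_1-P_0|$. The test is an *$(\epsilon,\delta)$-breach at $x$* if $P_b>e^\epsilon P_{1-b}+\delta$ for some $b$. An algorithm *recovers a cell* if it outputs a pair $(t,x|_{C_t})$.

Differential privacy asks that no breach exist. We ask instead that anybody who has a breach be within $k$ bits of knowing a whole cell.

**Definition 1 (Extractable Privacy)** *The mechanism is $(\epsilon,\delta,k)$-extractable if there is an oracle algorithm, running in time $\mathrm{poly}(nm/\epsilon\delta)$, with the following property. For every $x$ and every $(\epsilon,\delta)$-breach $\varphi$ at $x$, the algorithm, given only the cells and oracle access to $\varphi$, recovers a cell with probability at least $2^{-k}$.*

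The definition has force when the cells have many more than $k$ members. In running times, an oracle call or a draw from an elementary rational distribution counts as one step.

### 4.3 Assumptions on $D$

The definition makes no assumption on $D$, and the agency does not need to know it. The consequence for any particular $D$ is as follows. All proofs are in the Appendix.

**Theorem 1** *Let $M$ be $(\epsilon,\delta,k)$-extractable. Let the data $X$ and side information $W$ have any joint distribution that is independent of the samples. Suppose that every circuit of size $T\cdot\mathrm{poly}(nm/\epsilon\delta)$, given $W$, recovers a cell of $X$ with probability less than $\delta2^{-k}$. Then every circuit $\varphi$ of size $T$ satisfies, for both values of $b$,*

$$\Pr[\varphi(W,M(X,b))=1]\le e^\epsilon\Pr[\varphi(W,M(X,1-b))=1]+2\delta .$$

Individuals may be arbitrarily dependent, and $W$ may determine $X$. If the target's value is independent of $(X,W)$, Bayes' rule gives a semantic reading in the style of [23]. An efficiently recognizable event with probability at least $\delta/\epsilon$ under both values changes the odds on the target by a factor $e^{O(\epsilon)}$.

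## 5 Algorithms for Reconstruction

The reduction has two stages. We first turn a test on $m$ rows into a weak test of whether a single count is correct. We then use that weak test to repair an estimate of the cell. We begin with the second stage.

### 5.1 A General Decoder

For a function $h:\{0,1\}^C\times\mathbb Z\to[0,1]$, write

$$h_i(a)=h(a,\,a\cdot x+i),\qquad \Delta(i)=E\,h_{i+1}-E\,h_i .$$

Expectations and norms are over a sample $a$ of $C$. We access $h$ through a procedure that returns a random bit with mean $h(a,y)$.

**Definition 2 (Hint)** *The function $h$ is an $(\eta,\tau)$-hint for $x$ on $C$ if $|\Delta(0)|\ge\tau$ and there is a real $\mu$ such that $\|h_i-\mu\|_2\le5^{|i|}|\Delta(0)|/\eta$ for all $i\in\mathbb Z$.*

Thus $\eta$ is a signal-to-noise ratio, and it governs the number of counts we need. The absolute size $\tau$ of the signal affects only the running time and the number of candidates.

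**Lemma 1** *Let $\eta,\tau\in(0,1/2)$ and $\ell=\lceil\log_2(2+n\eta^2)\rceil$. Given an $(\eta,\tau)$-hint and $O(\ell(\eta^{-2}+\log\ell))$ independent sample counts of $C$, one can compute in time $\mathrm{poly}(n/\eta\tau)$ a list of $O(\log^2(1/\tau))$ vectors that contains $x|_C$ with probability at least $0.9$.*

**Key Subroutine: Improve.** Suppose that we hold an estimate $\hat x$ with $d$ errors. We take a true sample count, change each person's membership with probability about $1/d$, and update the count as though $\hat x$ were correct. Changing a correctly estimated person keeps the count right. Changing an incorrectly estimated person puts it off by one, and the hint notices. A single true count can be perturbed in many ways, so it gives evidence about everybody.

In Algorithm 1, $\hat d$ estimates $d$, $\hat s$ estimates the signal, and $d_0=\lceil(70/\eta)^2\rceil$. The pairs $(a_j,a'_j)$ are independent over $j$, have Bernoulli$(q)$ marginals, and equal each of $(0,1)$ and $(1,0)$ with probability $\kappa$. We write $I_j$ for the indicator that $a_j=1-\hat x_j$ and $a'_j=\hat x_j$.

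**Algorithm 1** Improve

1. Set $\kappa=\sigma/(100(\hat d+d_0))$.
2. For each of $R=O(\eta^{-2})$ fresh sample counts $(a,y)$, draw $a'$ given $a$ repeatedly to estimate, for every $j$,
$$V_j(a)=\kappa^{-1}E\Big[h\big(a',\,y+(a'-a)\cdot\hat x\big)\,\big(I_j-E[I_j\mid a]\big)\;\Big|\;a\Big].$$
3. Flip $\hat x_j$ for every $j$ whose average estimate exceeds $\hat s/2$.

Each call halves the expected number of errors, up to an additive $O(\eta^{-2})$. The last $O(\eta^{-2})$ errors are removed by $\ell_1$ minimization.

### 5.2 Tests with Noticeable Advantage

**Theorem 2** *Let $\epsilon\in(0,1/2]$. There is an oracle algorithm, running in time $\mathrm{poly}(nm/\epsilon)$, that takes*

$$N=O\Big(\Big(\frac m{\epsilon^2}+\log\log n\Big)\log\Big(2+\frac{\epsilon^2n}{m}\Big)\Big)$$

*independent sample counts of each distinct set among $C_1,\dots,C_m$, and has the following property. For every $x$ and every test with advantage at least $\epsilon$ at $x$, it recovers a cell with probability at least $2/3$. In particular, for random sum queries it recovers all of $x$ from $N$ random sum queries.*

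The usual hybrid argument gives a single-row test with advantage $\epsilon/m$. That would lead to about $m^2$ counts, which is useless once $m>\sqrt n$. We keep a signal of this size and reduce the standard deviation to about $1/\sqrt m$. We do so by averaging the other rows over a small pool of true counts.

Let $\gamma(i)=\frac35\,4^{-|i|}$, a probability distribution on $\mathbb Z$. Given $b$, a *$p$-mixed row* is $(a,v,a\cdot x+o)$, where the offset $o$ is drawn from $\gamma$ with probability $p$ and equals $bv$ otherwise. Such a row can be made from a sample count without knowing $x$.

**Algorithm 2** Reconstruct

1. For each slot $t$, set aside a pool of $K=\lceil(400/\epsilon)^2\rceil$ sample counts of $C_t$.
2. For each $b$, let $h^{t,p,v}(a,y)$ be the probability that $\varphi$ accepts when slot $t$ holds $(a,v,y)$ and every other slot holds a $p$-mixed row made from a random member of its pool.
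3. Apply Lemma 1 to $(a,y)\mapsto h^{t,p,v}(a,y+i)$, for all $b,v,t$, all $p$ in a grid of size $\mathrm{poly}(m/\epsilon)$, and all $|i|=O(\log(m/\epsilon))$. Runs on the same cell share their sample counts.
4. Check all candidates against fresh sample counts and output a survivor.

### 5.3 Rare Breaches

An $(\epsilon,\delta)$-breach may have advantage only about $\delta$, so Theorem 2 would need about $m/\delta^2$ counts. The next theorem makes the dependence polylogarithmic. In exchange it chooses its own subsets and has a smaller success probability.

**Theorem 3** *Let $\epsilon,\delta\in(0,1/2]$. There is an oracle algorithm, running in time $\mathrm{poly}(nm/\epsilon\delta)$, that asks for the exact counts of $x$ on $\frac m{\epsilon^2}\log^{O(1)}(nm/\epsilon\delta)$ nonadaptively chosen sets, and has the following property. For every $x$ and every $(\epsilon,\delta)$-breach at $x$, it recovers a cell with probability at least $(\epsilon\delta/m)^{O(1)}$. Consequently, sampled tables are $(\epsilon,\delta,k)$-extractable with*

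$$k=\frac m{\epsilon^2}\log^{O(1)}\frac{nm}{\epsilon\delta}.$$

The new difficulty is that the test may respond only to a tiny fraction of samples. We split the cell into random blocks and keep a pool of counts for each block. Recombining the blocks gives enough correctly counted samples to meet the rare ones in about the right proportion.

**Note on practicality:** We have not optimized constants or exponents. The algorithms of this section appear only in the privacy proof. The agency itself just draws samples and counts.

## 6 Utility

How many exact answers can be released? Consider random sum queries on a uniformly random database. An unbounded attacker learns everything from $O(n/\log n)$ of them [10]. For efficient attackers, the answer depends only on the hardness of coin weighing.

**Theorem 4** *For uniformly random databases of $n$ bits and exact answers to random sum queries, the following are equivalent.*

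*(a) For every $N(n)=o(n)$, every polynomial-size circuit family recovers the database from $N(n)$ queries with probability $o(1)$.*

*(b) For every $m(n)=o(n)$, every polynomial-size circuit family guesses the value of a given individual from $m(n)$ queries with probability at most $1/2+o(1)$.*

The equivalence is unconditional. Statement (a) is an unproved hardness assumption, consistent with the algorithms mentioned in Section 2. If it holds, an agency can answer $n/\log\log n$ random queries exactly, with no denials. The answers then determine every private value, and yet no efficient attacker predicts a given one noticeably better than by guessing. This is a guarantee for each individual separately, in contrast to the simultaneous bound on all posteriors in [23].

We next show that little is lost in Theorem 2.

**Theorem 5** *There is a constant $c>0$ such that, for $1\le m\le d\le n/2$, a single efficient test on $m$ random sum queries has advantage at least $\epsilon=c\sqrt{m/d}$ at every $x$ of weight $d$. For these parameters, any algorithm with the guarantee of Theorem 2 needs $N=\Omega\big(d\log(n/d)/\log(d+1)\big)$, regardless of its running time.*

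For $d\ge\log\log n$, Theorem 2 uses $O(d\log(n/d))$ queries here. An asymptotic improvement would efficiently recover $d$-sparse Boolean vectors from $o(d\log(n/d))$ uniformly random counts. As far as we know this is open when $d=n^\theta$ with $0<\theta<1$; see [11].

## 7 Conclusions and Future Work

For exact counts on public random samples, a test that distinguishes one individual can be turned efficiently into a procedure that reconstructs a cell from few additional counts. This gives a privacy definition for such releases that needs no prior and no posterior sampling. It also shows that privacy beyond the information-theoretic limit is equivalent to the hardness of coin weighing.

Our cells are fixed before the samples are published, and each cell has its own sample. Separately tabulated margins therefore need not agree with the interior cells. It would be useful to handle overlapping cells that share one sample, under conditions that exclude differencing. We also leave open whether statement (a) of Theorem 4 follows from a standard cryptographic assumption.

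## 8 Appendix

**Standard Facts:** We use the following.

**(F1) Bessel's inequality.** If the $\xi_j$ are independent and centered with variances at most $\beta$, then $\sum_j(E[U\xi_j])^2\le\beta\operatorname{Var}U$. In particular, for independent events $A_j$ of probability at least $\beta$,
$$\sum_j(E[U\mid A_j]-EU)^2\le\operatorname{Var}(U)/\beta .$$

**(F2) Hoeffding's decomposition** [15; 25, Chapter 8]. A square-integrable function of independent variables $r_t$ is an orthogonal sum $F=\sum_JF^J$, where $F^J$ depends only on $(r_t)_{t\in J}$ and has mean zero in each of them. Suppose that, independently for each $t$, $r'_t$ equals $r_t$ with probability $\rho_t$ and is otherwise fresh. Then
$$E[F(r)F(r')]=\sum_J\Big(\prod_{t\in J}\rho_t\Big)\|F^J\|_2^2 .$$
If we draw a pool of $K_t$ copies of each $r_t$ and average $F$ over all selections from the pools, the average has this second moment with $\rho_t=1/K_t$.

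**(F3) Hypercontractivity** [25, Chapter 10]. For Bernoulli$(q)$ variables and all $\rho_t=\rho$, the expression in (F2) is at most $\|F\|_{1+\rho/\sigma}^2$. For $0<\rho<\sigma$ this follows from the General Hypercontractivity Theorem. Otherwise it is immediate.

**(F4) Sparse recovery** [12, Chapter 9]. Let a matrix have $n$ columns and $O(d\log(2+n/d))$ rows, for a large enough constant, with independent entries from a fixed bounded, centered, nondegenerate distribution. With probability at least $0.99$, $\ell_1$ minimization recovers every $d$-sparse vector from its image.

**(F5) Checking.** A vector different from $x|_C$ agrees with a fresh sample count with probability at most $1-\sigma$. To see this, condition on all entries of the sample except one where the vectors differ. Hence $O(\log(\Lambda/\beta))$ counts remove all false candidates from a list of size $\Lambda$, except with probability $\beta$.

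We also need one inequality about $\gamma$. Let $G:\mathbb Z\to\mathbb R$ be bounded, let $\Delta(i)=G(i+1)-G(i)$, and let $o\in\{0,1\}$. Then

$$\big|E_{z\sim\gamma}G(z)-G(o)\big|\le\sum_i4^{-|i|}|\Delta(i)|. \tag{1}$$

Indeed, telescoping with $o=0$ gives $\Delta(i)$ the coefficient $\frac15 4^{-i}$ for $i\ge0$ and $-\frac45 4^{-|i|}$ for $i<0$. For $o=1$ the coefficient of $\Delta(0)$ becomes $-\frac45$.

**Proof of Theorem 1:** Call $(x,w)$ bad if $\varphi(w,\cdot)$ is an $(\epsilon,\delta)$-breach at $x$. The algorithm of Definition 1, with oracle $\varphi(W,\cdot)$, recovers a cell with probability at least $2^{-k}\Pr[(X,W)\text{ is bad}]$. So bad pairs have probability less than $\delta$. Averaging $P_b\le e^\epsilon P_{1-b}+\delta$ over the other pairs gives the claim. ∎

**Proof of Lemma 1:** We write $x$ for $x|_C$.

*Normalization.* Let $i_0$ maximize $5^{-|i|}|\Delta(i)|$ and put $s=|\Delta(i_0)|$. Then $s\ge5^{|i_0|}|\Delta(0)|$. Since $s\le1$, we have $|i_0|\le\log_5(1/\tau)$. Shift the second argument of $h$ by $i_0$, and replace $h$ by $1-h$ if necessary. Then, for a suitable $\mu$ and all $i$,

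$$\Delta(0)=s\ge\tau,\qquad|\Delta(i)|\le5^{|i|}s,\qquad\|h_i-\mu\|_2\le5^{|i|}s/\eta. \tag{2}$$

Let $\hat s$ be the power of two with $\hat s\le s<2\hat s$. There are $O(\log^2(1/\tau))$ possibilities for $i_0$, the sign and $\hat s$. We try all of them on the same sample counts, and analyze the correct one.

*The error in a perturbed count.* Consider one call to Improve. Let $\mathcal E=\{j:\hat x_j\ne x_j\}$ and $d=|\mathcal E|$, and assume $d\le\hat d\le2d$. The count passed to $h$ equals $a'\cdot x+Z$, where

$$Z=\sum_{j\in\mathcal E}Z_j,\qquad Z_j=(a'_j-a_j)(\hat x_j-x_j).$$

Given $a'$, the $Z_j$ are independent, and each is nonzero with probability at most $\kappa/\sigma$. Therefore, for integers $i\ge0$,

$$\Pr[\,|Z|\ge i\mid a'\,]\le(d\kappa/\sigma)^i\le100^{-i}. \tag{3}$$

The same bound holds for $Z-Z_j$. Put $U=h_Z(a')-\mu$ and $U^+=h_{Z+1}(a')-\mu$. By (2) and (3),

$$E[U^2]+E[(U^+)^2]=O(s^2/\eta^2). \tag{4}$$

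*The signal survives.* We claim that $s':=EU^+-EU\ge3s/4$. First,

$$E\,\Delta(Z)\ge0.99s-s\sum_{i\ge1}(5/100)^i\ge0.9s .$$

We must also account for the dependence between $Z$ and $a'$. Let $p_i(a')=\Pr[Z=i\mid a']$, which depends only on the coordinates in $\mathcal E$. For $j\in\mathcal E$, it differs from $\Pr[Z-Z_j=i\mid a']$ by at most $(\kappa/\sigma)100^{1-|i|}$, and the latter probability does not depend on $a'_j$. The Efron–Stein inequality gives

$$\sqrt{\operatorname{Var}p_i}\le2\sqrt d\,(\kappa/\sigma)\,100^{1-|i|}\le100^{-|i|}/\sqrt{d_0},$$

where we used $\hat d+d_0\ge2\sqrt{dd_0}$. Since $s'=\sum_iE[p_i\,(h_{i+1}-h_i)]$, Cauchy–Schwarz and (2) give

$$|s'-E\Delta(Z)|=\Big|\sum_i\operatorname{Cov}(p_i,\,h_{i+1}-h_i)\Big|\le\frac{6s}{\eta\sqrt{d_0}}\sum_i20^{-|i|}\le\frac s{10}.$$

This proves the claim.

*The mean of $V$.* Subtracting $\mu$ from $h$ does not change $V_j$. As $\Pr[I_j=1]=\kappa$,

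$$EV_j=E[U\mid I_j=1]-E[U\mid a_j=1-\hat x_j].$$

Let $A_j$ be the event $a_j=a'_j=\hat x_j$, which has probability at least $\sigma/2$. The events $I_j=1$ and $A_j$ fix the same value of $a'_j$ and do not affect the other pairs. If $j\in\mathcal E$, the first gives $Z_j=1$ and the second gives $Z_j=0$. Hence

$$E[U\mid I_j=1]=\begin{cases}E[U^+\mid A_j]&\text{if }j\in\mathcal E,\\ E[U\mid A_j]&\text{if }j\notin\mathcal E.\end{cases}$$

Apply (F1) to the events $A_j$, once with $U$ and once with $U^+$, and then to the events $a_j=1-\hat x_j$ with $U$. By (4),

$$\|EV-s'\mathbf 1_{\mathcal E}\|_2^2=O(s^2/\eta^2). \tag{5}$$

*The variance of $V$.* Given $a$, the variables $I_j-E[I_j\mid a]$ are independent and centered, with variances at most $\kappa/\sigma$. By (F1), $\sum_jV_j(a)^2\le E[U^2\mid a]/(\kappa\sigma)$. So the average $\bar V$ over $R$ sample counts satisfies

$$E\|\bar V-EV\|_2^2=O\Big(\frac{s^2(d+d_0)}{R\eta^2}\Big). \tag{6}$$

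Each draw of $a'$, with one call for $h$, gives an unbiased estimate of $V(a)$ with entries bounded by $1/\kappa$. So $\lceil n/(\kappa\hat s)^2\rceil$ draws add an expected squared error of at most $s^2$.

The threshold $\hat s/2$ lies in $(s/4,s/2]$. A coordinate can be wrong after the call only if its estimate differs from $s'\mathbf 1_{\mathcal E}(j)$ by at least $s/4$. Take $R$ to be a large constant times $\eta^{-2}$. By (5) and (6), the new number of errors $d'$ satisfies

$$E\,d'\le d/2+O(\eta^{-2}). \tag{7}$$

*Iteration.* Start from $\hat x=0$ and call Improve $\ell$ times. Before each call we estimate $d$. Two fresh sample counts, with samples $a$ and $\tilde a$, reveal $((a-\tilde a)\cdot(x-\hat x))^2$. This has mean $2q(1-q)d$ and second moment $O(d^2)$. A rescaled median of means over $O(\log\ell)$ counts, capped at $n$, therefore gives $\hat d\in[d,2d]$ except with probability $1/(100\ell)$.

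Apply (7) to the number of errors multiplied by the indicator that all estimates so far were valid. After $\ell$ calls this quantity has expectation at most $n2^{-\ell}+O(\eta^{-2})=O(\eta^{-2})$. So with probability at least $0.98$, the vector $x-\hat x$ is $O(\eta^{-2})$-sparse. We recover it by (F4), using $O(\ell\eta^{-2})$ fresh rows of the form $a-\tilde a$. ∎

**Proof of Theorem 2:** We identify $\varphi$ with its acceptance probability. Let $\Psi(p)$ be its mean on independent $p$-mixed rows. Then $\Psi(0)=P_b$, while $\Psi(1)$ does not depend on $b$. Fix $b$ with $|\Psi(1)-\Psi(0)|\ge\epsilon/2$.

For a fresh sample $a$ of $C_t$ and $z\sim\gamma$, define

$$S_{t,p,v}=E\,h^{t,p,v}(a,a\cdot x+z)-E\,h^{t,p,v}(a,a\cdot x+bv),$$
$$\omega_{t,p,v}^2=\operatorname{Var}h^{t,p,v}(a,a\cdot x+z).$$

Both are functions of the pools. Below, $E_v$ averages over $v\sim$ Bernoulli$(q)$.

*The total signal is large.* Let $\xi_t$ indicate that slot $t$ takes its offset from $\gamma$. Define functions of the samples $a_1,\dots,a_m$ by

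$$f_p=E[\varphi\mid a_1,\dots,a_m],$$
$$f_{t,p}=E[\varphi\mid a_1,\dots,a_m,\xi_t=1]-E[\varphi\mid a_1,\dots,a_m,\xi_t=0].$$

Then $\frac{d}{dp}f_p=\sum_tf_{t,p}$. By (F1), $\sum_tf_{t,p}^2\le1/(p(1-p))$ pointwise.

Let $\mathcal A$ average over selections from the pools, and let $E_t$ average over a fresh $a_t$. Then $E_vS_{t,p,v}=\mathcal AE_tf_{t,p}$, and so

$$\int_0^1\sum_tE_vS_{t,p,v}\,dp=\mathcal A(f_1-f_0)-\int_0^1\mathcal A\sum_t(f_{t,p}-E_tf_{t,p})\,dp. \tag{8}$$

By (F2), $\mathcal A(f_1-f_0)$ has mean $\Psi(1)-\Psi(0)$ and variance at most $1/K$. The $J$-component of $\sum_t(f_{t,p}-E_tf_{t,p})$ is $\sum_{t\in J}f_{t,p}^J$. Hence the last integrand in (8) has second moment at most

$$\sum_JK^{-|J|}\,|J|\sum_{t\in J}\|f_{t,p}^J\|_2^2\le\frac1K\sum_t\|f_{t,p}\|_2^2\le\frac1{Kp(1-p)}.$$

Thus (8) differs from $\Psi(1)-\Psi(0)$ by at most $(1+\pi)/\sqrt K$ in expected absolute value. By Markov's inequality and the choice of $K$, with probability at least $0.95$,

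$$\int_0^1\sum_tE_v|S_{t,p,v}|\,dp\ge\epsilon/4. \tag{9}$$

*The total noise is small.* Decompose $\varphi$ as in (F2) with respect to the $m$ independent $p$-mixed rows. Consider the variance of $h^{t,p,v}(a,y)$ when $(a,v,y)$ is itself a $p$-mixed row.

Its expectation over the pools is at most $\sum_{J\ni t}K^{1-|J|}\|\varphi^J\|_2^2$. This follows from (F2), because averaging over the membership bits and offsets of the other slots can only reduce the norm of each component. On the other hand, conditioning on $\xi_t$ and $v$ shows that the variance is at least $p\,E_v\omega_{t,p,v}^2$. Since $|J|K^{1-|J|}\le1$, summing over $t$ gives

$$E\sum_tE_v\,\omega_{t,p,v}^2\le1/p .$$

By Cauchy–Schwarz, $E\sum_tE_v\omega_{t,p,v}\le\sqrt{m/p}$. Integrating and applying Markov's inequality, with probability at least $0.95$,

$$\int_0^1\sum_tE_v\,\omega_{t,p,v}\,dp\le40\sqrt m. \tag{10}$$

*A hint exists.* Assume (9) and (10), and put $\eta=\epsilon/(164\sqrt m)$ and $\tau=1/\sqrt m$. Then some $(t,p,v)$ satisfies $|S|\ge\eta(\omega+\tau)$. Changing $p$ to $p'$ changes $h^{t,p,v}$ by at most $m|p-p'|$ pointwise. So on a grid of mesh $\eta\tau/(6m)$, some triple satisfies $|S|\ge\eta(\omega+\tau/2)$.

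Let $h$ be the corresponding function. By (1) and $\sum_i2^{-|i|}=3$, some $i_1$ has $|\Delta(i_1)|\ge2^{|i_1|}|S|/3$. In particular $|i_1|=O(\log(m/\epsilon))$. With $\mu=E\,h(a,a\cdot x+z)$,

$$\|h_{i_1+i}-\mu\|_2\le\frac{\omega}{\sqrt{\gamma(i_1+i)}}\le\frac43\,2^{|i_1|+|i|}\,\omega\le\frac{4\cdot2^{|i|}\,|\Delta(i_1)|}{\eta}.$$

So $h$ shifted by $i_1$ is an $(\eta/4,\eta\tau/6)$-hint on $C_t$, and Algorithm 2 tries it.

By Lemma 1, $x|_{C_t}$ is then among the $\mathrm{poly}(m/\epsilon)$ candidates with probability at least $0.9$. By (F5), $O(\log(m/\epsilon))$ further counts per cell remove all false candidates with probability at least $0.99$. The total failure probability is below $1/3$. The pools use at most $mK$ counts of any one cell, and Lemma 1 accounts for the rest of $N$. ∎

**Proof of Theorem 3:** Let $L=\lceil\ln(8m/\epsilon\delta)\rceil$ and $\tilde\varphi=\varphi+\delta/2$. If $P_b>e^\epsilon P_{1-b}+\delta$, then $P_b+\delta/2>e^\epsilon(P_{1-b}+\delta/2)$. Now let $\Psi(p)$ be the mean of $\tilde\varphi$ on $p$-mixed rows. For one choice of $b$ we have $|\ln\Psi(1)-\ln\Psi(0)|\ge\epsilon/2$.

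*Choosing $p$.* We have $|\Psi'|\le m$ and $\Psi\ge\delta/2$. So $\ln\Psi$ changes by at most $\epsilon/4$ on $[0,p_0]$, where $p_0=\epsilon\delta/(8m)$. Put

$$w(p)=\sqrt{Lm/p}+L/p,\qquad\eta_0=\frac{\epsilon}{8(2\sqrt{Lm}+L^2)}.$$

Since $\int_{p_0}^1w\le2\sqrt{Lm}+L^2$, some $p\ge p_0$ has $|\Psi'|\ge2\eta_0w\Psi$. On $[p_0,1]$ both sides are $e^{O(L)}$-Lipschitz, and $\eta_0w\Psi\ge e^{-O(L)}$. Hence some point of a fixed grid of size $e^{O(L)}$ satisfies

$$|\Psi'(p)|\ge\eta_0\,w(p)\,\Psi(p). \tag{11}$$

The algorithm guesses $b$ and this $p$.

*A single-row test.* Draw two independent $p$-mixed rows $r_t,r'_t$ for each slot. Let $\Phi$ be the average of $\tilde\varphi$ over the $2^m$ selections. Let $g_t(r)$ be the same average with $r$ placed in slot $t$. Note that $\Phi=(g_t(r_t)+g_t(r'_t))/2$, and that the function $g_t$ does not depend on $r_t$ or $r'_t$.

The distribution on selections with density $\tilde\varphi/\Phi$ has relative entropy at most $\ln(3/\delta)\le L$ from uniform. Its $t$th coordinate, viewed as a sign, has mean $(g_t(r_t)-g_t(r'_t))/(2\Phi)$. Superadditivity of relative entropy and Pinsker's inequality bound the sum of the squares of these means by $2L$. That is,

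$$\sum_t\frac{(g_t(r_t)-g_t(r'_t))^2}{g_t(r_t)+g_t(r'_t)}\le4L\Phi .$$

Let $\mu_t$ be the mean of $g_t$ on a $p$-mixed row, and let $\chi_t=(g_t-\mu_t)^2/(g_t+\mu_t)$. Each summand above is convex in $g_t(r'_t)$. Taking expectations and using Jensen's inequality gives

$$\sum_tE\chi_t\le4L\Psi. \tag{12}$$

Write $g_t-\mu_t=g_t^{\rm lo}+g_t^{\rm hi}$, where $g_t^{\rm hi}=(g_t-\mu_t)\mathbf 1[g_t>2\mu_t]$. Then

$$(g_t^{\rm lo})^2\le3\mu_t\chi_t,\qquad0\le g_t^{\rm hi}\le\min(1,3\chi_t).$$

For fixed $v$, let $\nu_{t,v}=\|g_t^{\rm lo}\|_2+\|g_t^{\rm hi}\|_1$, with norms taken over the row $(a,v,a\cdot x+z)$, $z\sim\gamma$. A $p$-mixed row takes its offset from $\gamma$ with probability $p$, and $E\mu_t=\Psi$. So (12) and Cauchy–Schwarz give

$$\sum_tE\,\nu_{t,v}\le\sqrt{12Lm/p}\;\Psi+12L\Psi/p\le12w\Psi ,$$

where the expectation is over $v$ and the drawn rows.

Let $S_{t,v}=E_{a,z}\,g_t(a,v,a\cdot x+z)-E_a\,g_t(a,v,a\cdot x+bv)$. Then $\sum_tES_{t,v}=\Psi'(p)$. By (11),

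$$\sum_tE\big[\,|S_{t,v}|-\eta_0\nu_{t,v}/24\,\big]\ge\eta_0w\Psi/2\ge\eta_0\delta/4 .$$

The algorithm picks $t$ uniformly and $v\sim$ Bernoulli$(q)$. Put $\tau=\delta/m$. Since $|S_{t,v}|\le1$, with probability at least $\eta_0\tau/8$ we have

$$|S_{t,v}|\ge\frac{\eta_0}{24}(\nu_{t,v}+\tau). \tag{13}$$

Assume this from now on, and drop the subscripts.

*Choosing the shift.* Apply (1) to $G(i)=E_a\,g(a,v,a\cdot x+i)$. Since $|S|\ge e^{-O(L)}$, the terms with $|i|=O(L)$ contribute at least $|S|/2$. So one of them, $i_1$, has $s:=|\Delta(i_1)|=\Omega(4^{|i_1|}|S|/L)$. The algorithm guesses $i_1$.

Put $F_i(a)=g(a,v,a\cdot x+i_1+i)-\mu$, with parts $F_i^{\rm lo}$ and $F_i^{\rm hi}$ as above. From $1/\gamma(i)\le2\cdot4^{|i|}$ and (13), for some $\eta_1=\Theta(\eta_0/L)$ and all $i$,

$$|E(F_1-F_0)|=s,\qquad\|F_i^{\rm lo}\|_2+\|F_i^{\rm hi}\|_1+\tau\le4^{|i|}s/\eta_1. \tag{14}$$

To obtain a hint, it remains to replace the $L^1$ norm by an $L^2$ norm.

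*Random blocks.* Let $K=\lceil\sigma^{-1}\ln(1/\tau)\rceil+1$. Assign each member of $C_t$ independently and uniformly to one of $K$ blocks. Decompose functions of $a$ as in (F2), with one variable per block, and put

$$Q(F)=\sum_JK^{-|J|}\|F^J\|_2^2 .$$

Thus $Q(F)=E[F(a)F(a')]$, where each block of $a$ is kept with probability $1/K$ and is otherwise redrawn. Clearly $Q(F)\le\|F\|_2^2$.

Let $u\sim\mathrm{Bin}(K,1/K)$ be the number of blocks kept. Given $u$, and over the random partition, each individual is kept independently with probability $u/K$. For $0\le f\le1$ and $\beta\ge0$,

$$\|f\|_{1+\beta}\le\|f\|_1^{1/(1+\beta)}\le(\|f\|_1+\tau)\,\tau^{-\beta}.$$

By (F3) with $\beta=u/(K\sigma)$, the expectation over partitions satisfies

$$E\,Q(f)\le(\|f\|_1+\tau)^2\,E\,e^{2u}=O\big((\|f\|_1+\tau)^2\big).$$

Apply this to $f=F_i^{\rm hi}$. With (14), it gives $E\,Q(F_i)=O(16^{|i|}s^2/\eta_1^2)$. So with probability at least $0.9$ the partition satisfies

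$$Q^*:=\sum_i25^{-|i|}Q(F_i)=O(s^2/\eta_1^2).$$

*A hint for every block.* For each block, request a pool of $H\ge K$ sample counts. For a block $B$, define $h^B(a_B,y)$ as follows. Complete $a_B$ to a vector $a$ by choosing a random pool member for every other block, and let $y'$ be the sum of their counts. Then $h^B(a_B,y)$ is the mean of $g(a,v,y+y'+i_1)-\delta/2$. It lies in $[0,1]$, and one call to $\varphi$ gives a bit with this mean.

Up to an additive constant that does not depend on $i$, we have $h^B_i=\mathcal A_BF_i$, where $\mathcal A_B$ averages over the pools of the blocks other than $B$. By (F2),

$$E\|\mathcal A_BF_i\|_2^2=\sum_JH^{-|J\setminus\{B\}|}\|F_i^J\|_2^2\le K\,Q(F_i).$$

Let $s_B=E_{a_B}\mathcal A_B(F_1-F_0)$. Its mean over the pools has absolute value $s$. By (F2), its variance is at most $(K/H)\,Q(F_1-F_0)\le50KQ^*/H$.

Take $H$ to be a large constant times $K^2/\eta_1^2$. By Markov's and Chebyshev's inequalities and a union bound, with probability at least $0.9$ every block satisfies

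$$|s_B|\ge s/2,\qquad\sum_i25^{-|i|}\|\mathcal A_BF_i\|_2^2\le20K^2Q^* .$$

Also $s\ge\eta_1\tau$ by (14). So each $h^B$ is an $(\Omega(\eta_1/K),\,\eta_1\tau/2)$-hint for $x$ on $B$.

*Conclusion.* Run Lemma 1 independently $O(\log K)$ times on each block, and check the candidates by (F5). With probability at least $0.9$ this recovers every block, and hence $x|_{C_t}$.

The guesses and the event (13) together have probability $e^{-O(L)}=(\epsilon\delta/m)^{O(1)}$. Since $K=O(L)$ and $\eta_1^{-2}=mL^{O(1)}/\epsilon^2$, the total number of counts is $N=\frac m{\epsilon^2}\log^{O(1)}(nm/\epsilon\delta)$. The sets to be counted depend only on the algorithm's coins.

For extractability, replace each requested count by a uniform guess from $\{0,\dots,n\}$. All guesses are correct with probability $(n+1)^{-N}$, independently of the other coins. So $k=N\log_2(n+1)+O(L)$ suffices. ∎

**Proof of Theorem 4:** Adding one individual does not affect either statement, and by symmetry the given individual may be taken to be the target.

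Assume (a), and fix $m=o(n)$, a polynomial-size guessing circuit, and a constant $\epsilon\in(0,1/2]$. The number $N$ in Theorem 2 is then $o(n)$. Let $\beta$ be the fraction of $x$ at which the circuit has advantage at least $\epsilon$. Theorem 2 gives a polynomial-size circuit that recovers a uniform $x$ with probability at least $2\beta/3-o(1)$, the last term accounting for finite precision. So $\beta=o(1)$. The guess is correct with probability at most $1/2+(\epsilon+\beta)/2$. As $\epsilon$ was arbitrary, (b) follows.

Conversely, suppose that a circuit recovers the database from $N=o(n)$ queries with probability $\beta$. Check its output against $\lceil\log_2n\rceil$ more queries. If it passes, guess the target's value from it, and otherwise toss a coin. By (F5) this is correct with probability at least $1/2+\beta/2-1/n$. So (b) forces $\beta=o(1)$. ∎

**Proof of Theorem 5:** Let $u$ be the number of queries containing the target. The sum of their answers is $Y+bu$, where $Y\sim\mathrm{Bin}(du,1/2)$. The test accepts if this sum exceeds $\theta=\lfloor du/2\rfloor$. Given $u$, the difference of the two acceptance probabilities is $\Pr[\theta-u<Y\le\theta]$.

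Since $u\le d$, this interval lies within $O(1)$ standard deviations of the mean. For $u\ge1$ its probability is therefore $\Omega(u/\sqrt{du})$. With probability at least $1/2$ we have $u\ge m/2$, so the advantage is $\Omega(\sqrt{m/d})$.

The test is the same for all $x$ of weight $d$. For fixed coins and queries, $N$ answers take at most $(d+1)^N$ values. Success probability $2/3$ thus requires $(d+1)^N\ge\frac23\binom nd\ge\frac23(n/d)^d$, which gives the bound. ∎
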